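# Convergence of the Two-Step Modulus-Based Method for Vertical Linear Complementarity Problems of $H_+$-Matrices without Ordering Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the two-step modulus-based matrix splitting method for vertical linear complementarity problems whose row-representative matrices are $H_+$-matrices. The convergence theorem of Song, Zheng, Lu and Vong requires the splittings to be ordered entrywise. We first give a row-wise criterion that contains their theorem. We then prove that, when the parameter matrix exceeds an explicit threshold, the method converges globally and linearly as soon as the sum of the two averaged splitting matrices is an $H_+$-matrix. If this sum is a $Z$-matrix, the condition is also necessary for convergence with all large parameter matrices. The threshold is independent of the dimension and grows as the inverse square root of the diagonal dominance margin. This exponent is optimal.

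**Keywords:** vertical linear complementarity problem; modulus-based method; two-step splitting; $H_+$-matrix; global convergence

## 1. Introduction

Given $A_1,\dots,A_\ell\in\mathbb R^{n\times n}$ and $q_1,\dots,q_\ell\in\mathbb R^n$, the vertical linear complementarity problem (VLCP) asks for $z,w_1,\dots,w_\ell\in\mathbb R^n$ with

$$w_i=A_iz+q_i\quad(i=1,\dots,\ell),\qquad \min\{z,w_1,\dots,w_\ell\}=0, \tag{1}$$

where the minimum is componentwise; see [1,2]. The case $\ell=1$ is the linear complementarity problem (LCP).

Bai's modulus-based matrix splitting (MMS) method for the LCP [3] was extended to (1) by Mezzadri [4]. Using the two-step technique of Zhang [5], Song, Zheng, Lu and Vong [6] obtained the two-step method (TMMS) and enlarged the admissible range of the parameter matrix $\Omega$. Related work includes further convergence conditions [7], variants without auxiliary variables [8,9], two-sweep methods [10] and projected splittings [11]. The modulus-based convergence theorems known to us tie the splittings to the system matrices through norm or absolute-value bounds. In [4,6], the splittings of $A_1,\dots,A_\ell$ must also be ordered entrywise. For Gauss–Seidel splittings and $\ell=2$, this means $\langle A_1\rangle\ge\langle A_2\rangle$.

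We remove these restrictions for the method of [6], assuming as in [6] that all row-representative matrices are $H_+$-matrices. Section 2 recalls the method. In Section 3, Theorem 7 gives a criterion without ordering that contains the theorems of [6]. The main result, Theorem 9, covers arbitrary splittings for which a single matrix $S$, the sum of the two averaged splitting matrices, is an $H_+$-matrix. It requires $\Omega$ to exceed an explicit threshold. Theorem 10 shows that the condition on $S$ is exact when $S$ is a $Z$-matrix. In particular, for large $\Omega$ the two-step SOR method converges for every relaxation parameter in $(0,2]$. Section 4 shows that the threshold has the optimal order in the dominance margin, and Section 5 concludes.

We use the following notation. Inequalities and absolute values are entrywise, $e=(1,\dots,1)^T$, and $x_\pm=(|x|\pm x)/2$. The maximum norm is $\|\cdot\|$, and $\|x\|_r=\max_j|x_j|/r_j$ for $r>0$. Write $A=D_A-C_A=D_A-L_A-U_A$, with $D_A$ diagonal and $L_A,U_A$ strictly lower and upper triangular. The comparison matrix is $\langle A\rangle=|D_A|-|C_A|$.

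A $Z$-matrix has nonpositive off-diagonal entries, and it is a nonsingular $M$-matrix if it has a nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A splitting $A=F-G$ is an $H$-splitting if $\langle F\rangle-|G|$ is a nonsingular $M$-matrix. A row-representative matrix takes its $j$th row, for each $j$, from the $j$th row of one of the $A_i$.

**Throughout, all row-representative matrices are assumed to be $H_+$-matrices.**

## 2. The Two-Step Method

For matrices or vectors $X_1,\dots,X_\ell$, define

$$X_{[\ell]}=X_\ell,\qquad X_{[j]}=\tfrac12\big(X_j+X_{[j+1]}\big),\qquad \bar X=X_{[1]}=\sum_{i=1}^{\ell-1}2^{-i}X_i+2^{1-\ell}X_\ell .$$

Let $\Omega$ be a positive diagonal matrix and $\gamma>0$. Given $x=x_1$, put $y_i=A_i(|x|+x)+\gamma q_i$, $x_{\ell+1}=0$, and

$$x_j=\tfrac12\Omega^{-1}(y_{j-1}-y_j)+(x_{j+1})_+,\qquad j=\ell,\dots,2. \tag{2}$$

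The variables of (1) are recovered by the substitution of [4]:

$$z=\frac{|x_1|+x_1}{\gamma},\qquad w_j=\frac{\Omega}{\gamma}\Big(\sum_{i=1}^j(|x_i|-x_i)+|x_{j+1}|+x_{j+1}\Big). \tag{3}$$

In [6], the last term of (2) is printed with an extra factor $\gamma\Omega^{-1}$. This affects only $\ell\ge3$, and (2) is the form that (3) requires.

**Method 1** ([6], TMMS). *Let $A_i=F_i^{(t)}-G_i^{(t)}$ for $t=1,2$. From $x^{(0)}\in\mathbb R^n$, obtain $x^{(k+1)}$ from $x^{(k)}$ by applying the half-step $x\mapsto x'$ given by*

$$(\Omega+\bar F^{(t)})x'=\bar G^{(t)}x+(\Omega-\bar A)|x|+\Omega\sum_{j=2}^\ell2^{2-j}|x_j|-\gamma\bar q, \tag{4}$$

*first with $t=1$ and then with $t=2$. The vectors $x_j$ are computed from $x$ by (2).*

Equation (4) is that of [6] divided by $2^{\ell-1}$. Equal splittings for $t=1,2$ give two steps of the MMS method. The two-step AOR method (TMAOR) uses

$$F_i^{(1)}=\tfrac1\alpha(D_{A_i}-\beta L_{A_i}),\qquad F_i^{(2)}=\tfrac1\alpha(D_{A_i}-\beta U_{A_i}). \tag{5}$$

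The choices $\beta=\alpha$, $(\alpha,\beta)=(1,1)$ and $(\alpha,\beta)=(1,0)$ give the SOR, Gauss–Seidel and Jacobi versions TMSOR, TMGS and TMJ. We set

$$S=\bar F^{(1)}+\bar F^{(2)},\qquad \varphi(u)=\min_{1\le i\le\ell}\big(A_iu+\tfrac\gamma2q_i\big).$$

For the analysis we eliminate the auxiliary variables; compare [8,9].

**Lemma 2.** *The half-step (4) is equivalent to*

$$(\Omega+\bar F^{(t)})x'=\bar F^{(t)}x+\Omega|x|-2\varphi(x_+). \tag{6}$$

**Proof.** Let $m_j=\min\{y_j,\dots,y_\ell\}$. Since $(y_j-m_{j+1})_+=y_j-m_j$, downward induction in (2) gives $2\Omega x_j=y_{j-1}-m_j$. Hence $m_{j-1}=\frac12(y_{j-1}+m_j)-\Omega|x_j|$, and so

$$2\varphi(x_+)=m_1=\bar y-\Omega\sum_{j=2}^\ell2^{2-j}|x_j|.$$

Substituting this and $\bar G^{(t)}=\bar F^{(t)}-\bar A$ in (4) gives (6). $\square$

Thus $x'=x$ exactly when $\varphi(x_+)=\Omega x_-$. In that case $z=2x_+/\gamma$ solves (1), and every solution arises from exactly one such $x$. The vectors (3) are Lipschitz functions of $x$, and $x=\frac\gamma2(z-\Omega^{-1}\min_jw_j)$. Convergence of $x^{(k)}$ is therefore equivalent to convergence of the vectors (3).

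## 3. Convergence Analysis

**Lemma 3** ([12]). *For a $Z$-matrix $A$, the following are equivalent: $A$ is a nonsingular $M$-matrix; $Ar>0$ for some $r>0$; all real eigenvalues of $A$ are positive; $A$ has positive diagonal and $\rho(D_A^{-1}|C_A|)<1$.*

The next lemma is a standard consequence of policy improvement [13].

**Lemma 4.** *There is $r>0$ with $\langle A_i\rangle r>0$ for all $i$. Problem (1) has a unique solution, so $\varphi(x_+)=\Omega x_-$ has a unique solution $x^*$.*

**Proof.** Choose a row-representative matrix $R$ maximizing $e^T\langle R\rangle^{-1}e$, and let $r=\langle R\rangle^{-1}e>0$. Suppose $(\langle A_i\rangle r)_j<1$, and let $R'$ be $R$ with row $j$ taken from $A_i$. Then $\langle R'\rangle^{-1}e-r=\langle R'\rangle^{-1}(e-\langle R'\rangle r)$ is nonnegative and nonzero, contradicting maximality. Thus $\langle A_i\rangle r\ge e$ for all $i$.

For small $c>0$, the map $u\mapsto(u-c\varphi(u))_+$ is then a contraction in $\|\cdot\|_r$. Its fixed points are the vectors $\gamma z/2$ with $z$ solving (1). $\square$

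The following estimate produces the square root in our threshold. Bounding all differences $\xi^k-\xi^m$ simultaneously through geometric averages is an idea from the theory of Krasnosel'skii–Mann iterations [14–16]. Here it is adapted to a recursion with a projection.

**Lemma 5.** *Let $0<a\le\frac12$, $0<\mu_j\le\mu\le\frac12$, $K>0$ and $1-\frac a2\min_j\mu_j\le\varrho<1$. Let $\xi^k,\tau^k\in\mathbb R^n$, $k\in\mathbb Z$, satisfy $\xi^k=\tau^k=\xi^0$ for $k<0$, and*

$$\xi^{k+1}=\big((1-a)\xi^k+a\tau^k\big)_+\qquad(k\in\mathbb Z).$$

*Suppose that, for all $j$ and all $l<k\le N$,*

$$|\tau_j^k-\tau_j^l|\le(1-\mu_j)\|\xi^k-\xi^l\|+\tfrac12\mu_jK\varrho^l. \tag{7}$$

*Then $\|\xi^{k+1}-\xi^k\|\le a\sqrt{2\mu}\,K\varrho^k$ for $k\le N$.*

**Proof.** Put $\theta=\sqrt{2\mu}\le1$, $\sigma=1-a\theta$ and $\epsilon=(1-\varrho)/a\le\mu_j/2$. It suffices to prove

$$\|\xi^k-\xi^m\|\le K\varrho^m(1-\sigma^{k-m})\qquad(m\le k\le N+1). \tag{8}$$

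This is trivial for $k\le0$. Assume it for some $k\le N$, and fix $j$ and $m\le k$. By (7), for $l<k$,

$$|\tau_j^k-\tau_j^l|\le\Phi_l:=K\varrho^l\big[1-\tfrac12\mu_j-(1-\mu_j)\sigma^{k-l}\big],$$

and $\Phi_l$ is nonincreasing in $l$. The weights $\pi_l=a(1-a)^{m-1-l}$, $l<m$, sum to one. Set $\Psi=\sum_{l<m}\pi_l\Phi_l$.

Iterating $\xi^{l+1}\ge(1-a)\xi^l+a\tau^l$ gives $\xi_j^m\ge\sum_{l<m}\pi_l\tau_j^l$. Therefore

$$\tau_j^k-\xi_j^m\le\Psi. \tag{9}$$

Suppose $\xi_j^m>0$. Let $b<m$ be the last index with $\xi_j^b=0$, or $b=-\infty$ if there is none. The projection is inactive in component $j$ at the steps $b\le l<m$. If $b$ is finite, then $0<\xi_j^{b+1}=a\tau_j^b\le\tau_j^b$. In both cases $\xi_j^m\le\sum_{l<m}\pi_l\tau_j^{\max\{l,b\}}$. By monotonicity of $\Phi_l$,

$$\xi_j^m-\tau_j^k\le\Psi\qquad\text{if }\xi_j^m>0. \tag{10}$$

If $\xi_j^{k+1}>\xi_j^m$, the projection is inactive at step $k$ and we use (9). If $\xi_j^{k+1}<\xi_j^m$, then $\xi_j^m>0$ and we use (10). Either way,

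$$|\xi_j^{k+1}-\xi_j^m|\le(1-a)|\xi_j^k-\xi_j^m|+a\Psi. \tag{11}$$

Summing two geometric series gives

$$\Psi=K\varrho^m\Big[\frac{1-\mu_j/2}{1-\epsilon}-\frac{(1-\mu_j)\sigma}{\sigma+\theta-\epsilon}\,\sigma^{k-m}\Big].$$

The first fraction is at most $1$. The second is at least $1-\theta$, because

$$(1-\mu)\sigma-(1-\theta)(\sigma+\theta)=(1-a)\theta^2-\mu\sigma\ge0.$$

Hence the right side of (11) is at most

$$K\varrho^m\big[(1-a)(1-\sigma^{k-m})+a\big(1-(1-\theta)\sigma^{k-m}\big)\big]=K\varrho^m(1-\sigma^{k+1-m}).$$

This proves (8) for $k+1$. $\square$

**Lemma 6.** *Suppose $\|\Omega^{-1}\bar F^{(t)}\|+2\|\Omega^{-1}A_i\|<1$ for all $i,t$. If the map $x^{(k)}\mapsto x^{(k+1)}$ is affine near $x^*$ with a matrix $\mathcal P$ satisfying $\rho(\mathcal P)\ge1$, then $x^{(k)}\not\to x^*$ for almost every $x^{(0)}$.*

**Proof.** The affine pieces of the right side of (6) have matrices $\bar F^{(t)}+\Omega\Sigma-R(I+\Sigma)$, where $\Sigma=\operatorname{diag}(\pm1)$ and $R$ is row-representative. By hypothesis these matrices and $\Omega+\bar F^{(t)}$ are nonsingular. Preimages of null sets under the iteration are therefore null. An orbit converging to $x^*$ eventually lies in $x^*+\{y:\mathcal P^ky\to0\}$, which is a proper affine subspace. $\square$

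We first give a criterion that applies to moderate $\Omega$. It uses the familiar absolute-value estimate for the LCP [3,5], applied row by row to (6).

**Theorem 7.** *Define*

$$Z_i^{(t)}=\tfrac12\Big(\langle\Omega+\bar F^{(t)}\rangle-|\bar F^{(t)}-A_i|-|\Omega-A_i|\Big).$$

*If some $r>0$ satisfies $Z_i^{(t)}r>0$ for all $i,t$, then Method 1 converges linearly to $x^*$ for all $q_i$ and $x^{(0)}$.*

**Proof.** Write $F=\bar F^{(t)}$. Since $\langle\Omega+F\rangle r>0$, the half-step is well defined. The right side of (6) equals $\max_i\{(F-A_i)x+(\Omega-A_i)|x|-\gamma q_i\}$. At an index $j$ attaining $\|x'-x^*\|_r$, we obtain

$$(\langle\Omega+F\rangle r)_j\,\|x'-x^*\|_r\le\max_i\big((|F-A_i|+|\Omega-A_i|)r\big)_j\,\|x-x^*\|_r .$$

Thus every half-step reduces the error by a fixed factor smaller than one. $\square$

If $\bar F^{(t)}$ has positive diagonal, the entries of $Z_i^{(t)}$ have a simple form. Let $\omega,f,a_i$ be corresponding entries of $\Omega,\bar F^{(t)},A_i$. The entry is

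$$\min\{\omega,f,a_i,\omega+f-a_i\}\ \text{ on the diagonal},\qquad -\max\{|f|,|a_i|,|f-a_i|\}\ \text{ off it}. \tag{12}$$

With $B^{(t)}=\langle F_\ell^{(t)}\rangle-|G_\ell^{(t)}|$, the hypotheses of [6, Theorems 6, 10 and 11] are the following, for $t=1,2$.

* **(I)** The $F_i^{(t)}$, $i<\ell$, have positive diagonals, and $A_\ell=F_\ell^{(t)}-G_\ell^{(t)}$ is an $H$-splitting.
* **(II)** $\langle F_j^{(t)}\rangle\ge\langle F_{[j+1]}^{(t)}\rangle$ and $|G_j^{(t)}|\le|G_{[j+1]}^{(t)}|$ for $j<\ell$.
* **(III)** $B^{(t)}r>0$ for one vector $r>0$.
* **(IV)** $\Omega r>(D_{\bar F^{(t)}}-B^{(t)})r$.

We index (II) as in Theorem 10 of [6] and take (IV) to be strict, as in its Theorem 6. Strictness is needed: for $n=1$, $A_i=3$, $F_i^{(t)}=2$ and $\Omega=1$, equality holds in (IV), and each half-step multiplies the error by $-1$ near a positive solution.

**Proposition 8.** *Conditions (I)–(IV) imply the hypothesis of Theorem 7. Conditions (I)–(III) imply that $S$ is an $H_+$-matrix.*

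**Proof.** Fix $t$ and a matrix position, and denote entries by lower-case letters, so that $f=f_{[1]}$ and $a_i=f_i-g_i$. By (II) and induction, $|g_i|\le|g_\ell|$.

Off the diagonal, we may assume $f_\ell\ge0$. Then (II) gives $0\le f_{[1]}\le\dots\le f_{[\ell]}=f_\ell$ and $|f_i|\le f_\ell$. For $i<\ell$,

$$f-f_i\le f_{[i]}-f_i=f_{[i+1]}-f_{[i]}\le f_\ell .$$

It follows that $|f-f_i|\le f_\ell$ for all $i$. The maximum in (12) is thus at most $|f_\ell|+|g_\ell|$.

On the diagonal, $|f_\ell|>|g_\ell|$ and $a_\ell>0$ give $f_\ell>0$. Now (II) gives $f_{[1]}\ge\dots\ge f_{[\ell]}$ and $f_i\ge f_\ell$, and hence $2f-f_i\ge2f_{[i]}-f_i\ge f_\ell$. Each term of the minimum in (12) is therefore at least $f_\ell-|g_\ell|-(f-\omega)_+$.

Consequently $Z_i^{(t)}\ge B^{(t)}-(D_{\bar F^{(t)}}-\Omega)_+$, and (III) and (IV) give $Z_i^{(t)}r>0$. The same inequalities show that $S$ has positive diagonal and $\langle S\rangle\ge B^{(1)}+B^{(2)}$. $\square$

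The inclusion is strict. For TMJ with $D_{A_1}=\dots=D_{A_\ell}\le\Omega$, formula (12) gives $Z_i^{(t)}=\langle A_i\rangle$. Theorem 7 then always applies by Lemma 4, whether or not (II) holds.

We now turn to the main result. Suppose that $S$ is an $H_+$-matrix. By Lemmas 3 and 4, there are vectors $r,s>0$, a positive diagonal matrix $W$, and numbers $0<\mu\le\frac12$, $0<\nu\le1$, $\kappa\ge1$ such that, for all $i,t$,

$$\begin{gathered}|A_i|r\le Wr,\qquad \langle A_i\rangle r\ge\mu Wr,\\ |\bar F^{(t)}|s\le Ws,\qquad\langle S\rangle s\ge\nu Ws,\qquad s\le r\le\kappa s.\end{gathered} \tag{13}$$

Indeed, one chooses $r$ and $s$ first, then $W$ large, and then the three numbers.

**Theorem 9.** *Let the splittings be arbitrary, subject only to $S=\bar F^{(1)}+\bar F^{(2)}$ being an $H_+$-matrix. With the quantities in (13), let $\Omega$ be any diagonal matrix satisfying*

$$\Omega\ \ge\ \frac{400\,\kappa}{\nu\sqrt\mu}\,W. \tag{14}$$

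*Then Method 1 is well defined. For all $q_i$ and $x^{(0)}$ there is a constant $C$ such that*

$$\|x^{(k)}-x^*\|\le C\varrho^{2k},\qquad \varrho=1-\min\{\mu,\nu/2\}\,\min_j\frac{W_{jj}}{\Omega_{jj}} .$$

**Proof.** Let $T=\operatorname{diag}(r)$. Replace each of $A_i,\bar F^{(t)},\Omega$ by its image under $X\mapsto T^{-1}W^{-1}XT$, and replace $x,s,q_i$ by $T^{-1}x,T^{-1}s,T^{-1}W^{-1}q_i$. This preserves (6), so we may assume $W=I$ and $r=e$. Then

$$\|x\|\le\|x\|_s\le\kappa\|x\|,\qquad\|\bar F^{(t)}x\|_s\le\|x\|_s,\qquad\|\varphi(u)-\varphi(u')\|\le\|u-u'\|.$$

Let $H=\Omega^{-1}=\operatorname{diag}(h_j)$ and $h=\max_jh_j$. By (14),

$$h\le\frac{\nu\sqrt\mu}{400\kappa}\le\frac\nu{500},\qquad\varrho\ge0.999.$$

In particular, $\Omega+\bar F^{(t)}$ is nonsingular.

Let $x^0,x^1,\dots$ be the half-step iterates, so that $x^{2k}=x^{(k)}$. Put $M_k=\bar F^{(1)}$ for even $k$ and $M_k=\bar F^{(2)}$ for odd $k$. Define

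$$u^k=x^k_+,\quad v^k=x^k_-,\quad d^k=x^{k+1}-x^k,\quad p^k=u^{k+1}-u^k,\quad g^k=\varphi(u^{k+1})-\varphi(u^k).$$

Each $p_j^k$ lies between $0$ and $d_j^k$, and $\|g^k\|\le\|p^k\|\le\|d^k\|$. Equation (6) becomes

$$x^{k+1}=u^k+v^k-2H\varphi(u^k)-HM_kd^k. \tag{15}$$

We show that the positive parts move slowly, and that the remaining motion is an oscillation damped by $S$.

*Step 1: the positive parts follow a perturbed projection method.* Set

$$\xi^0=u^0,\qquad\xi^{k+1}=\big(u^k-2H\varphi(u^k)\big)_+,$$

and define $\zeta^k$ by $u^k=\xi^k+H\zeta^k$. We claim that

$$\|\zeta^{k+1}\|\le3\|d^{k-1}\|_s+\|d^k\|_s\qquad(k\ge1). \tag{16}$$

Fix $j$ and let $b=2h_j\varphi_j(u^k)$. By (15), $u_j^{k+1}$ differs from $(u_j^k+v_j^k-b)_+$ by at most $h_j\|d^k\|_s$. Since $u_j^kv_j^k=0$,

$$(u_j^k+v_j^k-b)_+-(u_j^k-b)_+=(v_j^k-b_+)_+ .$$

Applying (15) at the preceding step gives

$$v_j^k\le\big(2h_j\varphi_j(u^{k-1})+h_j(M_{k-1}d^{k-1})_j\big)_+\le b_++3h_j\|d^{k-1}\|_s .$$

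This proves (16).

Now put $\eta^k=\zeta^k-2(\varphi(u^k)-\varphi(\xi^k))$ for $k\ge0$, so that $\|\eta^k\|\le(1+2h)\|\zeta^k\|$. For $k<0$, put $\xi^k=\xi^0$ and $\eta^k=2\varphi(\xi^0)$. With

$$a=2h,\qquad\tau^k=\xi^k-h^{-1}H\big(\varphi(\xi^k)-\tfrac12\eta^k\big),$$

we have $\xi^{k+1}=((1-a)\xi^k+a\tau^k)_+$ for every integer $k$, and $\tau^k=\xi^0$ for $k<0$.

*Step 2: the positive parts move slowly.* Choose $C_0>0$ such that $\|d^0\|_s$, $\|d^1\|_s$, $\|\zeta^1\|$ and $\|\varphi(\xi^0)\|$ are at most $C_0\varrho$. We prove by induction that

$$\|d^k\|_s\le C_0\varrho^k\qquad(k\ge0). \tag{17}$$

Assume (17) for $k\le N$, where $N\ge1$. By (16) and the choice of $C_0$,

$$\|\zeta^k\|\le4C_0\varrho^{k-2}\quad(0\le k\le N+1),\qquad\|\eta^k\|\le4.1\,C_0\varrho^k\quad(k\le N+1).$$

Let $\mu_j=\mu h_j/h$. The function $\xi\mapsto\xi_j-(h_j/h)\varphi_j(\xi)$ is a maximum of affine functions. Since $0<(A_i)_{jj}\le1$, their Lipschitz constants are $1-(h_j/h)(\langle A_i\rangle e)_j\le1-\mu_j$. Hence (7) holds with $K=8.2\,C_0/\mu$. Also $\varrho\ge1-\mu\min_jh_j=1-\frac a2\min_j\mu_j$. Lemma 5 gives, for $0\le k\le N$,

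$$\begin{aligned}\|p^k\|&\le\|\xi^{k+1}-\xi^k\|+h\big(\|\zeta^k\|+\|\zeta^{k+1}\|\big)\\&\le\big(23.2\,\mu^{-1/2}+8.1\big)hC_0\varrho^k\le29\,h\mu^{-1/2}C_0\varrho^k .\end{aligned}$$

By (14), it follows that

$$\|p^k\|_s,\ \|g^k\|_s\le0.0725\,\nu C_0\varrho^k\qquad(0\le k\le N). \tag{18}$$

*Step 3: the oscillation is damped.* Equation (15) says that $(I+HM_m)d^m=2v^m-2H\varphi(u^m)$. Subtracting consecutive equations and using $v^{m+1}-v^m=p^m-d^m$, we get

$$d^{m+1}=-d^m+2p^m+H\big(M_md^m-M_{m+1}d^{m+1}-2g^m\big). \tag{19}$$

Take $k=N-1$ and $\Delta=C_0\varrho^k$. Because $|2p^m-d^m|\le|d^m|$, equation (19) with $m=k+1$ gives

$$(1-h)\|d^{k+2}\|_s\le(1+1.145h)\Delta,$$

so $\|d^{k+2}\|_s\le1.01\Delta$. Using (18) and (19) again,

$$\|d^{k+1}+d^k\|_s,\ \|d^{k+2}+d^{k+1}\|_s\le0.145\,\nu\Delta+2.155\,h\Delta\le0.15\,\nu\Delta. \tag{20}$$

Combining (19) for $m=k$ and $m=k+1$, with $M_{k+2}=M_k$ and $M_k+M_{k+1}=S$, yields

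$$d^{k+2}=(I-2HS)d^k-2p^k+2p^{k+1}+H\varepsilon, \tag{21}$$

where

$$\varepsilon=2M_{k+1}(d^{k+1}+d^k)-M_k(d^{k+2}-d^k)+2g^k-2g^{k+1}.$$

By (18) and (20), $\|\varepsilon\|_s\le(0.3+0.3+0.29)\nu\Delta\le\nu\Delta$. Since $0<2h_jS_{jj}\le1$, condition (13) gives

$$\big|\big((I-2HS)d^k\big)_j\big|\le(1-2h_j\nu)\Delta s_j .$$

Fix $j$. If $|d_j^{k+2}|\le0.3\Delta s_j$, then certainly $|d_j^{k+2}|\le\varrho^2\Delta s_j$. Suppose $d_j^{k+2}>0.3\Delta s_j$. By (20), $d_j^{k+1}<0<d_j^k$, and therefore $p_j^{k+1}\le0\le p_j^k$. The terms involving $p$ in (21) can be discarded, which gives

$$d_j^{k+2}\le(1-h_j\nu)\Delta s_j\le\varrho^2\Delta s_j .$$

The case $d_j^{k+2}<-0.3\Delta s_j$ follows in the same way, with the signs reversed. Thus (17) holds for $N+1$, and the induction is complete.

By (17), $x^k$ converges with error at most $C_0\varrho^k/(1-\varrho)$. By (15), its limit satisfies $\varphi(x_+)=\Omega x_-$, so the limit is $x^*$. $\square$

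**Theorem 10.** *Suppose $S$ is a $Z$-matrix. The following statements are equivalent.*

1. *$S$ is a nonsingular $M$-matrix.*
2. *There is a positive diagonal matrix $\Omega_0$ such that Method 1 converges to $x^*$ for all diagonal $\Omega\ge\Omega_0$, all $q_i$ and all $x^{(0)}$.*

*If statement 1 fails, take $q_i=e$ and any positive diagonal $W$. For every sufficiently large $\omega$, the method with $\Omega=\omega W$ then fails to converge to $x^*$ for almost every $x^{(0)}$.*

**Proof.** Theorem 9 shows that 1 implies 2. It remains to prove the last assertion.

For $q_i=e$ we have $x^*=-\frac\gamma2\Omega^{-1}e<0$. Put $K_t=\Omega^{-1}\bar F^{(t)}$. Near $x^*$, the half-step (6) is affine with matrix $-(I+K_t)^{-1}(I-K_t)$. The full step has matrix

$$\mathcal P=I-2(I+K_2)^{-1}\Omega^{-1}S\,(I+K_1)^{-1}.$$

If $S$ is singular, $\mathcal P$ has the eigenvalue $1$. Otherwise, Lemma 3 shows that $W^{-1}S$ has a negative eigenvalue. Since $\frac\omega2(I-\mathcal P)\to W^{-1}S$ as $\omega\to\infty$, the matrix $\mathcal P$ has an eigenvalue with real part greater than $1$ for all large $\omega$. Lemma 6 completes the proof. $\square$

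**Corollary 11.** *Let $\alpha>0$, $\beta\in\mathbb R$ and $\rho_0=\rho(D_{\bar A}^{-1}|C_{\bar A}|)$. Then $\rho_0<1$, and the following hold, where convergence is for all $q_i$ and $x^{(0)}$.*

1. *If $|\beta|\rho_0<2$, then TMAOR converges for all sufficiently large $\Omega$. This includes TMGS, and TMSOR with $0<\alpha\le2$.*
2. *If all $A_i$ are $Z$-matrices and $\beta\ge0$, the condition $\beta\rho_0<2$ is also necessary for this conclusion.*
3. *The one-step AOR method, which uses the first splitting in (5) twice, converges for all sufficiently large $\Omega$, whatever the values of $\alpha>0$ and $\beta$.*

**Proof.** Lemma 4 gives $\langle\bar A\rangle r>0$, so $\rho_0<1$. For TMAOR, $S=(2D_{\bar A}-\beta C_{\bar A})/\alpha$, which is an $H_+$-matrix exactly when $|\beta|\rho_0<2$. For the one-step method, $S$ is triangular with positive diagonal, hence an $H_+$-matrix. Apply Theorems 9 and 10. $\square$

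**Remark 12.** The range in [6, Remark 9], for $\ell=2$, is $0<\beta\le\alpha<2/(1+\rho(D_{A_2}^{-1}|C_{A_2}|))$, and it requires (II). Corollary 11 also goes beyond the absolute-value estimate of Theorem 7. By (12), the splittings (5) satisfy $\bar Z^{(t)}\le\alpha^{-1}D_{\bar A}-|C_{\bar A}|$. Theorem 7 therefore requires $\alpha\rho_0<1$, however $\Omega$ is chosen. For TMSOR with large $\Omega$, Theorem 9 doubles this bound, even when $\ell=1$.

## 4. Examples

Both examples have $\ell=2$ and are treated analytically.

**Example 13** ([6, Example 12]). Let $J=\operatorname{tridiag}(1,0,1)\in\mathbb R^{m\times m}$, $m\ge2$, and

$$A_1=5I-I\otimes J,\qquad A_2=4I-I\otimes J-J\otimes I .$$

These are $Z$-matrices, $A_1\ge A_2$, and $A_2$ is a nonsingular $M$-matrix, so the standing assumption holds. With $c=\cos\frac{\pi}{m+1}$, we have $\rho_0=2c/3$.

For TMSOR, the range given in [6, Remark 9] is $0<\alpha<2/(1+c)$. By Corollary 11, the exact range of $\alpha>0$ for convergence with all sufficiently large $\Omega$ is $\alpha<3/c$. As $m\to\infty$, the two endpoints tend to $1$ and $3$.

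**Example 14.** For $m\ge2$, let $R$ be the cyclic shift matrix of order $4m$. Put $\psi=\pi/(2m)$, $\delta=\psi^2/2$, and

$$A_1=I-(1-\delta)\begin{pmatrix}0&R\\R&0\end{pmatrix},\qquad A_2=I-(1-\delta)\begin{pmatrix}0&R^{-m}\\R^{-m}&0\end{pmatrix}.$$

Take $q_1=-A_1e$ and $q_2=e-A_2e$. Every row-representative matrix is an $M$-matrix with unit diagonal and row sums $\delta$.

**Theorem 15.** *There is an absolute constant $\omega_*$ such that, for TMGS with $\Omega=\omega I$ applied to Example 14:*

1. *if $\omega\ge2300/\sqrt\delta$, the method converges for every $x^{(0)}$;*
2. *if $\omega_*\le\omega\le1/(12\sqrt\delta)$, it fails to converge to $x^*$ for almost every $x^{(0)}$.*

**Proof.** Condition (13) holds with $W=2I$, $r=s=e$, $\kappa=1$, $\nu=\frac12$ and $\mu=\delta/2$. The first assertion follows from Theorem 9.

For the second, require $\omega_*\ge20$ and set $h=1/(\omega+1)$. Then the norm hypothesis of Lemma 6 holds, and

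$$h\ge12\sqrt\delta/1.05\ge8\psi .$$

The solution is $z=e$, $w_1=0$, $w_2=e$. Near $x^*$, a full step is therefore affine with matrix

$$\mathcal P=\big(I-2(\Omega+\bar F^{(2)})^{-1}A_1\big)\big(I-2(\Omega+\bar F^{(1)})^{-1}A_1\big).$$

Choose $y\ne0$ with $Ry=\mathrm e^{\mathrm i\psi}y$, so that $R^{-m}y=-\mathrm iy$. Let $E_{12},E_{21}$ be the $2\times2$ matrix units and $X=E_{12}+E_{21}$. On the invariant subspace $\mathbb C^2\otimes y$,

$$A_1=I-aX,\qquad\bar F^{(1)}=I-bE_{21},\qquad\bar F^{(2)}=I-bE_{12},$$

where $a=(1-\delta)\mathrm e^{\mathrm i\psi}$ and $b=\frac12(1-\delta)(\mathrm e^{\mathrm i\psi}-\mathrm i)$. The inverses of $\Omega+\bar F^{(1)}$ and $\Omega+\bar F^{(2)}$ are $h(I+hbE_{21})$ and $h(I+hbE_{12})$. On this subspace, then,

$$\mathcal P=I-2hQA_1,\qquad Q=2I+h(bX-2A_1)+O(h^2).$$

All implied constants here and below are absolute. We have

$$1-a=-\mathrm i\psi+\psi^2+O(\psi^3),\qquad b=\tfrac12(1-\mathrm i)+O(\psi).$$

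In the eigenbasis of $X$, the two columns of $QA_1$ are

$$(1-a)\begin{pmatrix}2+hb+O(h^2)\\O(h^2)\end{pmatrix},\qquad\begin{pmatrix}O(h^2)\\4+O(h)\end{pmatrix},$$

where we used $\psi\le h/8$. For small $h$, the two column Gershgorin discs are disjoint. Thus $QA_1$ has an eigenvalue $\lambda=(1-a)(2+hb+O(h^2))$, and

$$\operatorname{Re}\lambda=2\psi^2-\tfrac12h\psi+O(h^2\psi)\le-\tfrac14h\psi+O(h^2\psi).$$

This is negative if $\omega_*$ is large enough. Hence $\rho(\mathcal P)\ge|1-2h\lambda|>1$, and Lemma 6 applies. $\square$

Since $\kappa$ and $\nu$ are fixed in this example, no dimension-independent threshold of the form (14) can have $\mu^{-1/2}$ replaced by a function that is $o(\mu^{-1/2})$. Moreover, (I), (III) and (IV) hold here for every $\omega\ge1$. Condition (II) therefore cannot be deleted from the theorem of [6] without changing the condition on $\Omega$.

## 5. Concluding Remarks

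For VLCPs with $H_+$ row-representative matrices, Theorem 7 contains the convergence theorems of [6] without their ordering condition. When $\Omega$ satisfies (14), Theorem 9 reduces all assumptions on the splittings to one condition on $S$. That condition is exact for $Z$-matrices $S$, and the order $\mu^{-1/2}$ of the threshold is optimal.

The rate bound deteriorates as $\Omega$ grows, so (14) is a convergence guarantee and not a rule for choosing the fastest parameter. We have not optimized the constant $400$ or the dependence on $\kappa$ and $\nu$. The exact condition on $S$ outside the class of $Z$-matrices is left open.
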